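\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}

\begin{document}

\title{Secret Ballots Suffice: \\ A Short Proof That Social Learning
  Is Futile in Team Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rhim and Goyal that a team with
conditionally iid signals and an $L$-out-of-$N$ fusion rule should ignore
earlier votes. A team with a common threshold performs a likelihood ratio
test on one order statistic. A public vote freezes one factor of that
likelihood ratio at its value at the threshold, so it cannot move the
threshold. The theorem assumes that identical thresholds are optimal under
secret voting and that the first agent keeps her threshold under public
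voting. By a separate argument, we show that the second assumption, which
Rhim and Goyal left open, follows from the first. Both hold for Gaussian
and exponential signals, whatever the size of the team.
\end{abstract}

\section{Introduction} \label{sec:Introduction}

Picture a jury that is polled aloud. A juror who has heard several votes
to convict has more reason to believe in guilt. She also has more reason
for caution, because fewer further votes are needed for a conviction.
Rhim and Goyal~\cite{RG12} showed that these two effects cancel: under two
assumptions recalled below, the optimal thresholds are the same for public
and secret ballots.

Their proof, which reappears in~\cite{RG14}, treats two agents first and
then proceeds by induction on the size of the team. It splits the Bayes
risk according to the first vote, computes two posterior beliefs, and
compares the stationarity equations of three optimization problems. The
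comparison exhibits a common root. To conclude, one must also know that
this root is the optimum of each problem.

Earlier, Dekel and Piccione~\cite{DP00} observed that a voter who conditions
on being pivotal learns nothing useful from the votes of identically
behaving colleagues. Hence informative symmetric equilibria of simultaneous
voting remain equilibria of sequential voting. This rules out improvement
by one agent, but it does not rule out improvement by several agents
acting together.

The idea of cancellation thus belongs to~\cite{DP00,RG12}. We obtain it from
the $L$th largest signal, which decides the outcome when the agents share a
threshold. The reduction of such a team to a single observer is also known;
see Rhim, Varshney, and Goyal~\cite{RVG12} and Di Tillio, Ottaviani, and
S{\o}rensen~\cite{DOS26}. Uniqueness results for the common threshold appear
in~\cite{DM01,ZVW02}. We prove the little that we need of these facts.

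This paper adds two things. The first is a proof of the theorem from a
single product formula. The formula displays the cancellation and, because
it is monotone, gives global optimality as well. The proof needs no
two-agent base case, no expansion of the risk, and no differentiation, and
it handles all voting histories at once. The second is a strengthening. The
assumption on the first agent, checked numerically for $N\le 9$
in~\cite{RG12}, can be deleted.

Section~\ref{sec:Model} sets up the model, and Section~\ref{sec:N} contains
the whole proof of the theorem. Section~\ref{sec:First}, on which that proof
does not depend, removes the assumption on the first agent.
Section~\ref{sec:Conclusion} closes with an interpretation.

\section{The Formal Model} \label{sec:Model}

A state $H\in\{0,1\}$ has prior probabilities $p_0,p_1>0$. We write $\P_h$
and $\E_h$ for probability and expectation given $H=h$. There are $N$
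agents, the first of whom is called Alexis. Given $H=h$, their signals
$Y_1,\dots,Y_N$ are iid with a positive density $f_h$ on an open interval
$J$. As in~\cite{RG12,RG14}, the likelihood ratio $\ell=f_1/f_0$ is strictly
increasing, and an agent votes 1 when her signal exceeds her threshold. We
allow $\ell$ to have jumps and take its right-continuous version. A
threshold may be an endpoint of $J$, possibly infinite.

The team decides 1 when at least $L$ agents vote 1. In the \emph{parallel}
scenario each agent has one threshold. In the \emph{sequential} scenario her
threshold may depend on the earlier votes.

A false alarm costs $c_{10}>0$ and a missed detection costs $c_{01}>0$. Put
$z=c_{01}p_1/(c_{10}p_0)$. Deciding 1 on an event $B$ has Bayes risk
$c_{01}p_1-c_{10}p_0W(B)$, where
\[
  W(B)=z\,\P_1(B)-\P_0(B).
\]
The team therefore maximizes the \emph{gain} $W$. By the \emph{odds} of an
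observation we mean $z$ times its likelihood ratio. Including outcomes in
$B$ raises the gain if their odds exceed 1 and lowers it if their odds are
below 1.

A vote of 1 and a vote of 0, cast with threshold $x$, have likelihood ratios
\begin{align*}
  u(x)&=\frac{\P_1\{Y>x\}}{\P_0\{Y>x\}}=\E_0[\ell(Y)\mid Y>x],\\
  d(x)&=\frac{\P_1\{Y\le x\}}{\P_0\{Y\le x\}}=\E_0[\ell(Y)\mid Y\le x].
\end{align*}
Each is continuous and increasing wherever the vote has positive
probability, and $d<\ell<u$ on $J$.

With the densities fixed, a \emph{problem} is a triple $(N,L,z)$. A history
of votes is \emph{open} if it has positive probability and has not settled
the decision. After an open history with $i$ ones, $j$ zeros, and likelihood
ratio $r$, conditional independence leaves the other agents with the
\emph{remaining problem} $(N-i-j,\,L-i,\,zr)$. An optimal sequential
strategy is optimal in each of its remaining problems.

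The two assumptions of~\cite{RG12} are as follows.
\begin{itemize}
  \item[(I)] The optimal parallel thresholds are identical.
  \item[(A)] Alexis's optimal sequential threshold equals that common
    threshold.
\end{itemize}
As in the induction of~\cite{RG12}, they apply to the remaining problems as
well as to the original one. If optima are not unique, (I), (A), and
Theorem~\ref{thm:Main} may all be read as statements about some optimum, or
all as statements about every optimum. One proof serves for both readings,
since any optimal continuation can be exchanged for any other.

\section{$N$ Agents} \label{sec:N}

A strictly increasing function on $J$ has a unique \emph{crossing point},
possibly an endpoint of $J$, such that the function is below 1 to its left
and above 1 to its right. Whether a given point is the crossing point
depends only on the one-sided limits of the function there.

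\begin{lemma} \label{lem:Common}
The unique best common threshold in the problem $(N,L,z)$ is the crossing
point $\lambda$ of
\begin{equation} \label{eq:g}
  g(y)=z\,\ell(y)\,u(y)^{L-1}\,d(y)^{N-L}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
With common threshold $x$, the team decides 1 exactly when the $L$th largest
signal exceeds $x$. That signal equals $y$ when one signal is at $y$, $L-1$
are above it, and $N-L$ are below it. Its odds are therefore $g(y)$. Since
$g$ is strictly increasing, the gain rises with $x$ up to $\lambda$ and
falls afterward.
\end{IEEEproof}

\begin{theorem}[Rhim and Goyal] \label{thm:Main}
Assume (I) and (A). For any $N$ and $L$, the optimal sequential threshold
after every open history is the optimal parallel threshold $\lambda$. In
particular, the two scenarios have the same minimum Bayes risk.
\end{theorem}

\begin{IEEEproof}
Follow the votes in order. Suppose that the agents so far, if any, have used
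$\lambda$ and have produced an open history with $i$ ones and $j$ zeros. The
next agent is the Alexis of the remaining problem. By (A), (I), and
Lemma~\ref{lem:Common}, her threshold is the crossing point of
\begin{equation} \label{eq:frozen}
  z\,u(\lambda)^i d(\lambda)^j\,\ell(y)\,u(y)^{L-1-i}\,d(y)^{N-L-j}.
\end{equation}
This is $g(y)$ with $i+j$ continuous factors frozen at $y=\lambda$. It is
strictly increasing and has the same one-sided limits at $\lambda$ as $g$.
So she too uses $\lambda$.
\end{IEEEproof}

Theorem~\ref{thm:Main} is the main result, Corollary~3, of~\cite{RG12}. The
induction step there, Theorem~2, corresponds to the case $i+j=1$
of~\eqref{eq:frozen}.

\section{The First Agent} \label{sec:First}

We now go beyond~\cite{RG12} and derive (A) from (I). We begin by finding
what (I) says about two agents.

\begin{theorem} \label{thm:Two}
Suppose that every problem with $N=2$ has a parallel optimum with identical
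thresholds. Then
\begin{equation} \label{eq:hazard}
  \ell/u \text{ and } \ell/d \text{ are nondecreasing on } J.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\alpha(x)=\P_0\{Y>x\}$ and $\beta(x)=\P_1\{Y>x\}$. Given $x,y\in J$,
choose $w$ with $\alpha(w)^2=\alpha(x)\alpha(y)$. Take $L=2$ and
$z=1/(\ell(w)u(w))$. By Lemma~\ref{lem:Common} and the hypothesis, the pair
$(w,w)$ is optimal. It has the same false alarm probability as $(x,y)$, so
$\beta(w)^2\ge\beta(x)\beta(y)$. Thus $\log\beta$ is a continuous,
midpoint concave, and hence concave function of $\log\alpha$. Its one-sided
slope is $\ell/u$. Since $\alpha$ is decreasing, $\ell/u$ is nondecreasing.

For $L=1$, repeat the argument with $1-\alpha$, $1-\beta$, $d$ in place of
$\alpha$, $\beta$, $u$. Comparing missed detection probabilities shows that
$\log(1-\beta)$ is convex in $\log(1-\alpha)$. Its slope is $\ell/d$, and
$1-\alpha$ is increasing.
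\end{IEEEproof}

The functions in~\eqref{eq:hazard} are the ratios, between the two states,
of the hazard rates and of the reverse hazard rates. Conditions of this kind
are used for other purposes in~\cite{DM01,DOS26}. Here they imply that
Alexis loses nothing by moving her threshold toward $\lambda$.

\begin{theorem} \label{thm:First}
If \eqref{eq:hazard} holds, then in every problem the constant threshold
$\lambda$ is optimal in the sequential scenario, and hence also in the
parallel scenario.
\end{theorem}

\begin{IEEEproof}
We use induction on $N$; Lemma~\ref{lem:Common} covers $N=1$. Let $N\ge2$,
and let $V(t)$ be the largest gain available when Alexis uses threshold $t$.
By induction, it is attained when the others use the best common threshold
of their remaining problem. For $t=\lambda$ that threshold is $\lambda$,
by~\eqref{eq:frozen}. It therefore suffices to show that $V$ is largest at
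$\lambda$. We show that $V$ is nonincreasing to the right of $\lambda$. The
left side follows by exchanging the two states, exchanging the two votes,
and negating the signals, which preserves the risk and~\eqref{eq:hazard}.

Fix $t\in J$ with $t>\lambda$. The others use a threshold $a$ after a 0 and
a threshold $b$ after a 1, where $a$ and $b$ are the crossing points of
\[
  g_0(y)=g(y)\frac{d(t)}{d(y)}
  \quad\text{and}\quad
  g_1(y)=g(y)\frac{u(t)}{u(y)}.
\]
If $L=1$, a 1 settles the decision; discard $g_1$ and put $b=a$. If $L=N$,
discard $g_0$ and put $a=b$. On $(\lambda,t)$ we have $g_0,g_1\ge g>1$, so
$a,b\le\lambda$. Put $s=\min(a,b)$ and
\[
  K(y)=g(y)\frac{\ell(t)}{\ell(y)}=z\,\ell(t)\,u(y)^{L-1}d(y)^{N-L}.
\]
By~\eqref{eq:hazard}, $K(y)\ge g_0(y),g_1(y)$ for $y\le t$. Hence $K>1$ on
$(s,t]$.

Let $S$ and $T$ be the $(L-1)$th and $L$th largest of $Y_2,\dots,Y_N$, with
$S=\infty$ if $L=1$ and $T=-\infty$ if $L=N$. The team decides 1 on
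$\{T>a\}$ if Alexis votes 0, and on $\{S>b\}$ if she votes 1. For an event
$B$ concerning $Y_2,\dots,Y_N$, let $W_t(B)=z\ell(t)\P_1(B)-\P_0(B)$ be its
gain given $Y_1=t$. We claim that
\begin{equation} \label{eq:chain}
\begin{split}
  W_t\{T>a\}&\le W_t\{T>s\}\\
            &\le W_t\{S>s\}\le W_t\{S>b\}.
\end{split}
\end{equation}
To see this, compute odds as in Lemma~\ref{lem:Common}, with $z\ell(t)$ in
place of $z$.
\begin{itemize}
  \item The first step adds the outcomes $T=y$ with $s<y\le a$. Their odds
    are $K(y)\ell(y)/d(y)>1$.
  \item The second step adds the event that exactly $L-1$ of the other
    signals exceed $s$. Unless this event is null, its odds are $K(s)$,
    which is at least 1 by continuity.
  \item The third step removes, up to a null event, the outcomes $S=y$ with
    $s<y<b$. Their odds are $g(y)\ell(t)/u(y)<g_1(y)<1$.
\end{itemize}
This proves~\eqref{eq:chain}, and shows that equality throughout forces
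$a=b$.

We finish with the usual envelope argument (cf.~\cite{MS02}). Moving
Alexis's threshold across an interval changes the gain of any strategy by at
most the integral of $zf_1+f_0$ over that interval. So $V$ is absolutely
continuous, and continuous up to the endpoints of $J$. With $a$ and $b$ held
fixed, the gain as a function of her threshold lies below $V$ and touches it
at $t$. Therefore, for almost every $t>\lambda$,
\[
  V'(t)=f_0(t)\bigl(W_t\{T>a\}-W_t\{S>b\}\bigr)\le0,
\]
as required.
\end{IEEEproof}

\begin{corollary} \label{cor:NoA}
If (I) holds in every problem, then so does (A), under either reading. Thus
the conclusion of Theorem~\ref{thm:Main} follows from (I) alone.
\end{corollary}

\begin{IEEEproof}
For the reading ``some optimum,'' combine Theorems~\ref{thm:Two}
and~\ref{thm:First}. For the reading ``every optimum,'' let $N\ge2$ and
suppose that $V$ has a maximizer $t^*\ne\lambda$. By symmetry we may take
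$t^*>\lambda$. Then $V$ is constant on $[\lambda,t^*]$, so equality holds
throughout~\eqref{eq:chain} for some $t\in(\lambda,t^*)$. For this $t$ we
have $a=b\le\lambda<t$. Hence $(t,a,\dots,a)$ is a parallel optimum with
unequal thresholds, contrary to (I).
\end{IEEEproof}

Assumption (I) was itself checked numerically in~\cite{RG12}, for Gaussian
and exponential signals with $N\le7$. Irving and Tsitsiklis~\cite{IT94}
proved that identical rules are optimal for two Gaussian sensors.
Theorem~\ref{thm:First} covers every $N$.

\begin{corollary} \label{cor:Gaussian}
Suppose that $f_0$ is log-concave and $\ell(y)=Ce^{\mu y}$ with $\mu>0$.
This includes a shift in Gaussian noise, and exponential signals with the
larger mean under $H=1$. Then in every problem the constant threshold
$\lambda$ is optimal in both scenarios.
\end{corollary}

\begin{IEEEproof}
We have
\begin{align*}
  u(x)/\ell(x)&=\E_0[e^{\mu(Y-x)}\mid Y>x],\\
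  d(x)/\ell(x)&=\E_0[e^{-\mu(x-Y)}\mid Y\le x].
\end{align*}
A log-concave density has log-concave distribution and survival
functions~\cite{BB05}. So, as $x$ grows, the overshoot $Y-x$ in the first
line decreases stochastically and the undershoot $x-Y$ in the second
increases stochastically. Both expectations are therefore nonincreasing,
which is~\eqref{eq:hazard}.
\end{IEEEproof}

One cannot drop both (I) and (A). Take $(N,L,z)=(3,2,1)$. Let the densities
on $(0,1)$, $(1,2)$, and $(2,3)$ be $3/5,\,2/5,\,0$ under $H=0$ and
$1/5,\,3/5,\,1/5$ under $H=1$. The risk is proportional to the sum of the
two error probabilities, which we measure in units of $1/125$. In the
parallel scenario this sum is affine in each threshold between consecutive
integers, so only integer thresholds need to be checked. Triples with two 0s
or two 3s give 125. Up to order, the others give
\[
\begin{array}{c|cccccc}
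  \text{thresholds} & 111 & 112 & 122 & 222 & 011 & 012\\
  \text{sum}        & 57  & 57  & 88  & 112 & 85  & 70\\ \hline
  \text{thresholds} & 022 & 113 & 123 & 223 & 013 & 023\\
  \text{sum}        & 80  & 65  & 105 & 120 & 75  & 100
\end{array}
\]
In the sequential scenario, let Alexis use threshold 2, and let the others
use threshold 1 after a 0 and threshold 0 after a 1. The sum is $20+36=56$.
The gap survives a perturbation, small in total variation, that makes the
densities positive and $\ell$ strictly increasing.

\section{Conclusion} \label{sec:Conclusion}

The best common threshold is set for an agent whose signal decides the
outcome. Her odds~\eqref{eq:g} already contain one factor for each
colleague, and announcing a colleague's vote only tells her a factor that
she had counted. This observation, together with the monotonicity of the
odds, proves the theorem of Rhim and Goyal.

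The first agent might still hope to profit by changing her threshold so that
her vote becomes a useful message. Section~\ref{sec:First} shows that she
cannot, in a team of any size, provided that identical thresholds are
optimal for teams of two.

\end{document}
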